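# CoLa in the Worst Case: The Spectral-Gap Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoLa (He, Bian and Jaggi, 2018) trains a linear model over a network by alternating one gossip step with one inexact local solve, and needs no step size adapted to the network. Its known guarantee is of order $\kappa(1-\Theta)^{-1}(1-\beta)^{-2}\log(1/\varepsilon)$ rounds. Here $\kappa$ is the condition number, $\Theta$ the quality of the local solver and $1-\beta$ the spectral gap. We determine how far this can be improved. Take the default parameters, a smooth convex loss, a strongly convex separable regularizer, $\kappa\ge3$ and a relative accuracy $\varepsilon\le(1-\beta)^4/16$. Then the worst-case number of rounds is, up to absolute constants,

$$\Big(\frac{\kappa}{1-\Theta}+\frac{\kappa}{1-\beta}+\frac1{(1-\beta)^{3/2}}\Big)\log\frac1\varepsilon .$$

The last term can be dropped for quadratic losses and for fixed positive semidefinite mixing matrices. It is attained on an odd ring without self-weights, by an explicit three-dimensional problem with $\kappa=3$ and exact local solves. The same formula holds for time-varying doubly stochastic matrices that have the stated gap in every round. For convex regularizers of bounded support we determine the leading $1/\varepsilon$ term of the complexity.

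## 1 Introduction

Many decentralized methods guard against a poorly connected network by shortening their steps. The CoLa algorithm of He et al. [1] does not. Each node mixes its estimate of a shared vector with those of its neighbors, and then takes the step it would take if that estimate were exact. The method converges whenever the mixing matrix has a positive spectral gap $1-\beta$.

The analysis in [1] multiplies the centralized round count by $(1-\beta)^{-2}$. On a ring of $K$ nodes this factor is of order $K^4$, whereas gossip averaging needs order $K^2$ rounds per digit. The appendix of [1] describes the bounds as "arguably tight", but gives no lower bound.

We show that the worst case on a ring, for well-conditioned problems, is $K^3$. The slowdown is nonlinear. The local solvers can undo almost all of the contraction achieved by gossip while hardly changing the objective, and no quadratic loss produces this slowdown.

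**Contributions.** All results concern CoLa, with its default parameters unless stated otherwise.

- *Additive upper bounds.* For strongly convex regularizers we replace the factor $\kappa(1-\Theta)^{-1}(1-\beta)^{-2}$ by the sum in the abstract (Theorem 1). For regularizers of bounded support, the factor $(1-\Theta)^{-1}(1-\beta)^{-2}$ in the $1/\varepsilon$ term becomes $(1-\Theta)^{-1}+(1-\beta)^{-1}$ (Theorem 2). Both theorems also bound the duality gap.
- *The exponent 3/2 is attained.* We construct a problem with $\kappa=3$ whose exact CoLa trajectory contracts by a factor of only $1-O((1-\beta)^{3/2})$ per round (Theorem 4). The mixing matrix is fixed and symmetric, and has an eigenvalue near $-1$. It can be taken to be the Metropolis matrix of a regular graph.
- *Tightness on each lazy network.* For every positive semidefinite mixing matrix and $\kappa\ge3$, the worst-case number of rounds per digit is of order $\kappa/(1-\Theta)+\kappa/(1-\beta)$ (Theorems 1 and 3). If the second eigenvalue is at least $1/2$, no constant choice of CoLa's two parameters removes the product $\kappa/(1-\beta)$ (Proposition 2).

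### 1.1 Problem statement

**Setup.** We consider

$$\min_{x\in\mathbb R^n}\ F(x):=f(Ax)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),\qquad A\in\mathbb R^{d\times n}.$$

The function $f$ is convex and $(1/\tau)$-smooth. Each $g_i$ is closed, convex and finite at $0$. Either all $g_i$ are $\mu_g$-strongly convex, or all have $L$-bounded support. In both cases the minimum $F^\star$ is attained.

**Data partitioning.** Node $k\in\{1,\dots,K\}$, where $K\ge2$, holds a set $\mathcal P_k$ of $n_k$ columns. They form the matrix $A_{[k]}$, and the corresponding variables form $x_{[k]}$. With $\sigma_k=\|A_{[k]}\|_{\rm op}^2$ and $\sigma_{\max}=\max_k\sigma_k$, the two cases are governed by

$$\kappa:=\max\Big\{1,\frac{K\sigma_{\max}}{\tau\mu_g}\Big\},\qquad R^2:=\frac{4L^2K}{\tau}\sum_k\sigma_kn_k .$$

These are the combinations that appear in [1, Theorems 1 and 2].

**Network topology.** A *mixing matrix* $W$ is nonnegative, symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K>-1$. Put

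$$\beta:=\max\{|\lambda_2|,|\lambda_K|\},\qquad \delta:=1-\beta,\qquad \nu:=1+\min\{\lambda_K,0\}.$$

Then $\delta\le\nu\le1$. We call $W$ *lazy* if it is positive semidefinite, in which case $\nu=1$.

### 1.2 Related work

CoLa descends from the CoCoA family [2, 3, 4], which uses a central server and needs $O(\kappa/(1-\Theta))$ rounds per digit. To our knowledge, the rates in [1] are the best previous guarantees for CoLa, and no matching lower bound was known. We take the decentralized objective and duality gap from [1]. The comparison of a local solve with a fractional step comes from [5, 3]. The analysis in [1] uses only the sign of the decrease caused by gossip. Ours uses its size, together with the slack in the local quadratic model.

Other algorithms have better guarantees in related models, each with its own condition number. For smooth strongly convex consensus problems, NIDS [6] has an additive dependence on the condition number and the inverse gap. Accelerated methods with matching oracle lower bounds are known for static networks [7], time-varying networks [8] and coupled constraints [9]. On static networks those lower bounds scale as $\delta^{-1/2}$, so they do not determine the behavior of CoLa. A product of a condition number and an inverse gap is familiar from the resource allocation method of Xiao and Boyd [10], and our quadratic example is of that kind.

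The closest algorithm-specific results concern gradient tracking. Koloskova et al. [11] improved its network factor from $\delta^{-2}$ to $(\delta\nu)^{-1}$, up to logarithms. We follow them in treating negative eigenvalues separately. Tian et al. [12] study exact worst-case rates of gradient tracking, and Alghunaim et al. [13] prove spectral lower bounds for its stochastic version. These works analyze recursions different from CoLa.

Non-quadratic functions that support a prescribed cycling or contracting trajectory have been used against momentum methods [14, 15, 16]. Our main example shares that strategy, with a trajectory spread over the nodes of a graph. It also draws on the classical fact that coordinate minimization can stall at a corner of a level set; see [17].

## 2 The algorithm under study: CoLa

We recall the method of [1] with its default parameters $\gamma=1$ and $\sigma'=K$. The Euclidean norm is written $|\cdot|$.

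> **Algorithm 1 (CoLa).** Start from $x^0=0$ and $v_k^0=0$. In round $t=0,1,\dots$, every node $k$ does the following.
>
> 1. Mix: $z_k^t=\sum_lW_{kl}v_l^t$.
> 2. Compute an approximate minimizer $\Delta_k\in\mathbb R^{n_k}$ of
> $$\mathcal G_k(\Delta)=\nabla f(z_k^t)^\top A_{[k]}\Delta+\frac K{2\tau}|A_{[k]}\Delta|^2+\sum_{i\in\mathcal P_k}g_i(x_i^t+\Delta_i).$$
> 3. Update: $x^{t+1}_{[k]}=x^t_{[k]}+\Delta_k$ and $v_k^{t+1}=z_k^t+KA_{[k]}\Delta_k$.

**Assumption 1 (solver of quality $\Theta$).** For some $\Theta\in[0,1)$, and all nodes and rounds,

$$\mathbb E_t[\mathcal G_k(\Delta_k)]-\min\mathcal G_k\le\Theta\,\big(\mathcal G_k(0)-\min\mathcal G_k\big),$$

where $\mathbb E_t$ conditions on the history before the local solves of round $t$.

**Measures of progress.** Double stochasticity gives $\frac1K\sum_kv_k^t=Ax^t$ by induction. By Jensen's inequality, the decentralized suboptimality

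$$H_t:=\frac1K\sum_kf(v_k^t)+g(x^t)-F^\star$$

is at least $F(x^t)-F^\star$, with equality at $t=0$. The decentralized duality gap is the convex function

$$G(x,z,w):=\frac1K\sum_k\big(f(z_k)+f^*(w_k)\big)+g(x)+g^*\Big(-\frac1K\sum_kA^\top w_k\Big).$$

We write $p_k^t=\nabla f(z_k^t)$ and $G_t=G(x^t,z^t,p^t)$. Weak duality gives $G(x,z,w)\ge F(x)-F^\star$ whenever the $z_k$ average to $Ax$. Our lower bounds on $F(x^t)-F^\star$ therefore apply to $H_t$ and $G_t$ as well.

## 3 On the worst-case complexity of CoLa

The theorems are proved in Appendix C and the propositions in Appendix D.

### 3.1 Linear rate under strong convexity

**Theorem 1 (strongly convex $g_i$).** Let the $g_i$ be $\mu_g$-strongly convex, let Assumption 1 hold, and put

$$N:=\frac\kappa{1-\Theta}+\frac\kappa\delta+\frac1{\nu^{3/2}}.$$

Then for all $T\ge0$,

$$\mathbb E H_T\le2e^{-T/(16N)}H_0,\qquad \mathbb E G_T\le20N e^{-T/(16N)}H_0 .$$

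### 3.2 Sublinear rate under bounded support

**Theorem 2 (general convex $g_i$).** Let the $g_i$ have $L$-bounded support, let Assumption 1 hold, and put $M:=\frac1{1-\Theta}+\frac1\delta$. For $0<\varepsilon\le H_0$ there are integers $T_0<T$ with

$$T=O\Big(\frac{MR^2}\varepsilon+\big(M+\nu^{-3/2}\big)\log\frac{2H_0}\varepsilon\Big)$$

such that $\mathbb EH_t\le\varepsilon$ for all $t\ge T_0$. Moreover, the expected duality gap at the average of $(x^t,z^t,p^t)$ over $T_0\le t<T$ is at most $\varepsilon$.

Both theorems have two useful variants.

**Proposition 1 (extensions).**

(a) If $f$ is quadratic, Theorems 1 and 2 hold with $\nu^{-3/2}$ replaced by $\nu^{-1}$, which is at most $1/\delta$.

(b) Suppose round $t$ uses a nonnegative doubly stochastic matrix $W_t$ with $\|W_t-\frac1K\mathbf 1\mathbf 1^\top\|_{\rm op}\le\beta<1$. It may be nonsymmetric and may depend on earlier rounds. Then Theorems 1 and 2 hold with $\nu=\delta=1-\beta$.

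### 3.3 Matching lower bounds

Simple examples, available on every network, account for the terms that involve $\kappa$ and $R$.

**Theorem 3 (every network).** Fix a mixing matrix $W$ and $\Theta\in[0,1)$, and put $M_+:=\frac1{1-\Theta}+\frac1{1-\lambda_2}$.

(a) For every $\kappa\ge3$ there are a problem with condition number $\kappa$ and $H_0>0$, and a deterministic solver of quality $\Theta$, such that

$$F(x^t)-F^\star\ge\tfrac14e^{-8t/(\kappa M_+)}H_0\qquad\text{for all }t.$$

(b) For every $R>0$ and $0<\varepsilon\le R^2/288$ there are a bounded-support problem with parameter $R$ and a deterministic solver of quality $\Theta$ with the following property. Every convex combination $x$ of the iterates $x^t$ with $t\le M_+R^2/(768\varepsilon)$ has $F(x)-F^\star>\varepsilon$.

For lazy $W$ we have $M_+=M$ and $\nu=1$. On each such network, the rate in Theorem 1 and the $1/\varepsilon$ term in Theorem 2 are thus tight up to constants.

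Our main result concerns the remaining term. Let $W_{m,\omega}$ be the mixing matrix of the ring on $m$ nodes with self-weight $\omega$ and weight $(1-\omega)/2$ on each neighbor.

**Theorem 4 (the exponent 3/2).** Let $m\ge685$ be odd, $h=\lfloor m/6\rfloor$ and $0\le\omega\le h^{-3}$. The spectral gap of $W_{m,\omega}$ is of order $h^{-2}$. There is a problem on this network with $d=3$, two columns per node, $\kappa\le3$ and $H_0>0$, on which Algorithm 1 with exact local solves satisfies

$$H_t\ge\frac{e^{-448t/h^3}}{200\,h}H_0,\qquad F(x^t)-F^\star\ge\frac{e^{-448t/h^3}}{25\,h^4}H_0\qquad\text{for all }t.$$

The same conclusion holds for the Metropolis matrix of a regular graph on $mh^3$ nodes, whose gap is also of order $h^{-2}$.

Let $T^\star(\varepsilon;\kappa,\Theta,\beta)$ be the least $T$ such that $\mathbb EF(x^t)-F^\star\le\varepsilon H_0$ for all $t\ge T$. This is required for all problems with condition number at most $\kappa$, all solvers of quality $\Theta$, and all mixing matrices with gap at least $1-\beta$.

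**Corollary 1 (worst-case complexity).** For $\kappa\ge3$, $\Theta,\beta\in[0,1)$ and $0<\varepsilon\le(1-\beta)^4/16$,

$$T^\star(\varepsilon;\kappa,\Theta,\beta)\asymp\Big(\frac\kappa{1-\Theta}+\frac\kappa{1-\beta}+\frac1{(1-\beta)^{3/2}}\Big)\log\frac1\varepsilon,$$

with absolute constants. The same holds with $H_t$ in place of $F(x^t)-F^\star$, and for the time-varying networks of Proposition 1(b).

The general version of CoLa [1] has $\sigma'/(2\tau)$ in place of $K/(2\tau)$ in Step 2, and $\gamma\Delta_k$ in place of $\Delta_k$ in Step 3. Tuning these parameters cannot separate the condition number from the gap.

**Proposition 2 (tuning).** Let $\lambda_2\ge1/2$ and $\kappa\ge3$. There is a quadratic problem with condition number $\kappa$ on which, for all constants $\gamma\in(0,1]$ and $\sigma'>0$, CoLa with exact local solves satisfies

$$\limsup_{t\to\infty}\big(F(x^t)-F^\star\big)^{1/t}\ge\Big(1-\frac{2(1-\lambda_2)}\kappa\Big)^2 .$$

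## 4 How the slow instance works

This section is an informal guide to the proofs.

**Origin of the exponent.** Suppose $H_t$ decreases by about $D$ per round. Gossip decreases $H_t$ whenever the local *gradients* disagree, so their disagreement is at most about $\sqrt{D/\delta}$. The local *estimates* can disagree by more, because they may differ along directions in which $f$ is flat. Local steps of size $\sqrt D$ accumulate for $1/\delta$ rounds, which allows a disagreement of $\sqrt D/\delta$. The suboptimality contains the inner product of the two disagreements, which can be as large as $D\delta^{-3/2}$. A slow instance has to attain all of these estimates at once, and keep doing so.

**The loss.** We use the function $\varphi$ on $\mathbb R^2$ whose conjugate is $\frac12|w|^2+\frac h2|w|_1^2$. Its level set at height about $h^3$ is a square of side about $h^2$, with corners rounded at scale $h$. Gradients on this level set have size about $h$.

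**The configuration.** Up to alternating signs, the estimates of consecutive nodes travel halfway around this level set. The ring is odd, so the signs make the pattern close up. Along each flat side the spacings are $1,2,\dots,h,\dots,2,1$. Around each corner they are at most $1$.

**One round.** Up to sign, gossip moves each point to the midpoint of its two neighbors. On a flat side this leaves $\varphi$ unchanged, and near a corner it lowers $\varphi$ by $O(1)$. Every point moves by $O(1)$. Each node has a data column chosen so that its exact local solve returns the point to its old position, scaled by $1-O(h^{-3})$. The objective is of order $h^3$ and loses $O(1)$ per round. Since $\varphi$ is homogeneous, the process repeats forever. A second column per node creates this configuration from the zero initialization in one round.

## 5 Discussion and conclusions

We have determined the worst-case round complexity of CoLa for strongly convex regularizers, and its leading term for regularizers of bounded support. Two consequences follow. First, the solver and the network contribute additively. Once $1-\Theta$ is as large as the spectral gap, more local accuracy improves the worst case by only a constant factor. Second, on a fixed network, replacing $W$ by $(I+W)/2$ removes the term $\delta^{-3/2}$ and at most doubles the term $\kappa/\delta$.

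Our lower bounds are about CoLa and do not restrict other algorithms. The constants in Theorem 4 are not optimized, and the theorem is a statement about large networks. We leave open whether the exponent $3/2$ occurs for coordinate-separable losses, or for time-varying lazy matrices.

# Appendix

## A Definitions

A function is *$c$-smooth* if its gradient is $c$-Lipschitz. The function $g_i$ has *$L$-bounded support* if it equals $+\infty$ outside $[-L,L]$.

We use two standard facts. First, a differentiable $\phi$ is convex and $1$-smooth if and only if $\phi$ and $\frac12|\cdot|^2-\phi$ are both convex. In that case [18, Theorem 2.1.5],

$$\tfrac12|\nabla\phi(b)-\nabla\phi(a)|^2\le\phi(b)-\phi(a)-\nabla\phi(a)^\top(b-a)\le\tfrac12|b-a|^2. \tag{1}$$

Second, for a finite convex function $\phi_0$, the Moreau envelope $\min_y\{\phi_0(y)+\frac12|v-y|^2\}$ is convex and $1$-smooth in $v$. Its minimizer $y$ is characterized by $v-y\in\partial\phi_0(y)$, and its gradient is $v-y$ [19, Chapters 12 and 16].

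For families $a=(a_k)$ and $b=(b_k)$ of vectors indexed by the nodes, put

$$\langle a,b\rangle=\frac1K\sum_ka_k^\top b_k,\qquad\|a\|^2=\langle a,a\rangle,\qquad(Wa)_k=\sum_lW_{kl}a_l .$$

Let $\bar a$ be the mean and $a^\perp=(a_k-\bar a)_k$. We split $a^\perp=a_++a_-$ orthogonally, along the eigenvalues of $W$ in $[0,1)$ and in $(-1,0)$ respectively. Then

$$\|a\|^2-\|Wa\|^2\ge\max\{\delta\|a^\perp\|^2,\ \nu\|a_-\|^2\},\qquad\|Wa_-\|\le(1-\nu)\|a_-\|. \tag{2}$$

## B Graph topology

The eigenvalues of $W_{m,\omega}$ are $\omega+(1-\omega)\cos(2\pi j/m)$. For odd $m$ this gives

$$1-\lambda_2=(1-\omega)\Big(1-\cos\frac{2\pi}m\Big),\qquad1+\lambda_m=2\omega+(1-\omega)\Big(1-\cos\frac\pi m\Big).$$

Both are of order $m^{-2}$ under the hypotheses of Theorem 4.

Now replace each vertex of the ring by a group of $h^3$ nodes, and join every node to all nodes of the two neighboring groups. The resulting graph is $2h^3$-regular. Its Metropolis matrix [1, Appendix B] has weight $\omega=1/(2h^3+1)$ on every edge and on the diagonal. It acts as $W_{m,\omega}$ on families that are constant on groups, and as multiplication by $\omega$ on their orthogonal complement. It therefore has the same spectral gap as $W_{m,\omega}$.

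## C Proofs

Appendix C.1 analyzes the decrease in one round. Appendix C.2 constructs a Lyapunov function and the slow trajectory. Appendix C.3 derives the theorems.

### C.1 Observations and properties

**Normalization.** Replacing $f$ by $f(\sqrt\tau\,\cdot)$ and $A$ by $A/\sqrt\tau$ reduces to $\tau=1$. Fix a minimizer $x^\star$, and put $v^\star=Ax^\star$ and $w^\star=\nabla f(v^\star)$. For the upper bounds we measure $x$ from $x^\star$ and each $v_k$ from $v^\star$, and replace $f$ and $g$ by

$$f(v^\star+v)-f(v^\star)-w^{\star\top}v,\qquad g(x^\star+x)-g(x^\star)+w^{\star\top}Ax .$$

The linear terms cancel, so each subproblem changes only by a constant, and $H_t$ and $G_t$ are unchanged. Since $-A^\top w^\star\in\partial g(x^\star)$, the new $f$ and $g$ are nonnegative and vanish at $0$. The initial estimates $v_k^0$ are still all equal.

Put $u_k=KA_{[k]}x_{[k]}$ in these coordinates. Then $\bar u=Ax=\bar v=\bar z$. From $\|u\|^2\le K\sum_k\sigma_k|x_{[k]}|^2$ we get

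$$\|u^t\|^2\le2\kappa H_t\ \ \text{(strongly convex case)},\qquad\|u^t\|^2\le R^2\ \ \text{(bounded support)}. \tag{3}$$

Within one round we omit $t$ and mark time $t+1$ by a prime. Thus $v'=z+\Delta u$, where $\Delta u=u'-u$. The sum of the subproblems, minus its value at zero, is

$$Q(\Delta x)=\langle p,\Delta u\rangle+\tfrac12\|\Delta u\|^2+g(x+\Delta x)-g(x).$$

Define

$$C=-\min Q,\qquad J=\frac1K\sum_k\big(f(v_k)-f(z_k)\big),\qquad D=H-\mathbb E_tH',$$

and put $q_k=\nabla f(v_k)$ and $y=v-q$.

**Lemma 1 (what one round controls).** We have $0\le J\le D$ and $0\le C\le D/(1-\Theta)$, and

$$\|p^\perp\|^2\le\frac{2D}\delta,\qquad\max\{\|p_-\|^2,\|q_-\|^2\}\le\frac{2D}\nu,\qquad\mathbb E_t\|y'-Wy\|^2\le4D .$$

*Proof.* By double stochasticity and (1),

$$\begin{aligned}2J&=\frac2K\sum_{k,l}W_{kl}\big[f(v_l)-f(z_k)-p_k^\top(v_l-z_k)\big]\\&\ge\frac1K\sum_{k,l}W_{kl}|q_l-p_k|^2=\|q\|^2-2\langle Wq,p\rangle+\|p\|^2 .\end{aligned}$$

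Completing the square in $p$, or in $q$, gives

$$2J\ge\|p-Wq\|^2+\|q\|^2-\|Wq\|^2,\qquad2J\ge\|p\|^2-\|W^\top p\|^2. \tag{4}$$

Next consider the slack in the quadratic model,

$$S=\tfrac12\|\Delta u\|^2-\frac1K\sum_k\big[f(v_k')-f(z_k)-p_k^\top\Delta u_k\big].$$

The function $\frac12|\cdot|^2-f$ is convex and $1$-smooth. Its gradient is $y_k'$ at $v_k'$ and $z_k-p_k$ at $z_k$. Applying (1) to it yields

$$2S\ge\|y'-(z-p)\|^2. \tag{5}$$

The definitions give the identity $H'=H-J+Q(\Delta x)-S$. Assumption 1 gives $\mathbb E_tQ(\Delta x)\le-(1-\Theta)C$. Hence

$$D\ge J+(1-\Theta)C+\mathbb E_tS,$$

and the three terms on the right are nonnegative. Together with (2) and (4), this proves every claim except the last.

For the last claim, $z=Wy+Wq$ gives $y'-Wy=[y'-(z-p)]+[Wq-p]$. By (4) and (5), its squared norm is at most $4S+4J$. ∎

**Lemma 2 (comparison).** Let $g(\hat x)<\infty$, $\hat u_k=KA_{[k]}\hat x_{[k]}$ and $s\in(0,1]$. Then

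$$\langle p,u-\hat u\rangle+g(x)-g(\hat x)\le\frac Cs+\frac s2\|u-\hat u\|^2 .$$

*Proof.* By convexity of $g$,

$$-C\le Q(s(\hat x-x))\le s\langle p,\hat u-u\rangle+\frac{s^2}2\|\hat u-u\|^2+s\big(g(\hat x)-g(x)\big).$$

Divide by $s$. ∎

### C.2 Main lemmas

Put $\psi=v-u$. This family has mean zero and satisfies

$$\psi'=z-u=W\psi-(I-W)u .$$

Define

$$P=\langle\psi_+,(I-W)^{-1}\psi_+\rangle,\qquad Y=\|y_-\|^2,$$

where the inverse is taken on mean-zero families. Note that $0\le P\le\|\psi_+\|^2/\delta$. For $s\in(0,\frac12]$ and $M=\frac1{1-\Theta}+\frac1\delta$, put

$$N_s=\frac Ms+\frac8{\nu^{3/2}},\qquad B=sP+\frac Y{\sqrt\nu},\qquad\Phi=H+\frac B{N_s}.$$

For a fixed state, $\Phi$ is nondecreasing in $s$.

**Lemma 3 (Lyapunov function).** We have $\Phi_0\le H_0+\frac s2\|u^0\|^2$. In every round,

$$J+\frac Cs+\langle p,z-u\rangle+\frac B{N_s}\le N_s(\Phi-\mathbb E_t\Phi')+\frac{3s}2\|u\|^2, \tag{6}$$

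and consequently

$$\mathbb E_t\Phi'\le\Big(1-\frac1{N_s}\Big)\Phi+\frac{2s}{N_s}\|u\|^2. \tag{7}$$

*Proof.* Initially the estimates agree, so $Y_0=0$ and $\psi_+^0=-u_+^0$. Since $\delta N_s\ge2$, the bound on $\Phi_0$ follows.

*Nonnegative eigenvalues.* On an eigenspace with eigenvalue $\lambda\in[0,1)$, the component of $\psi'$ is a convex combination of those of $\psi$ and $-u$. Thus $\|\psi'_\lambda\|^2\le\lambda\|\psi_\lambda\|^2+(1-\lambda)\|u_\lambda\|^2$. Summing with weights $1$, or with weights $1/(1-\lambda)$, gives

$$\|\psi_+'\|^2\le\|\psi_+\|^2+\|u_+\|^2,\qquad P'\le P-\|\psi_+\|^2+\|u\|^2. \tag{8}$$

*Negative eigenvalues.* By (2), $\|y_-'\|\le(1-\nu)\|y_-\|+\|y'-Wy\|$. Convexity of the square and Lemma 1 give $\mathbb E_tY'\le(1-\nu)Y+4D/\nu$. Combining this with (8),

$$s\|\psi_+\|^2+\sqrt\nu\,Y\le B-\mathbb E_tB'+s\|u\|^2+\frac{4D}{\nu^{3/2}}. \tag{9}$$

*The inner product.* Since $z-u=\psi'$ has mean zero,

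$$\langle p,z-u\rangle=\langle p^\perp,\psi_+'-u_-\rangle+\langle p_-,z_-\rangle .$$

Young's inequality, orthogonality, Lemma 1 and (8) bound the first term:

$$\langle p^\perp,\psi_+'-u_-\rangle\le\frac D{s\delta}+\frac s2\big(\|\psi_+\|^2+\|u\|^2\big).$$

For the second term, $z_-=W(y_-+q_-)$ gives

$$\langle p_-,z_-\rangle\le\frac{\|p_-\|^2}{2\sqrt\nu}+\frac{\sqrt\nu}2Y+\|p_-\|\,\|q_-\|\le\frac{3D}{\nu^{3/2}}+\frac{\sqrt\nu}2Y. \tag{10}$$

Add these two bounds to (9), and use $J\le D\nu^{-3/2}$ and $C\le D/(1-\Theta)$. The result is

$$J+\frac Cs+\langle p,z-u\rangle+\frac s2\|\psi_+\|^2+\frac{\sqrt\nu}2Y\le N_sD+B-\mathbb E_tB'+\frac{3s}2\|u\|^2 .$$

The last two terms on the left sum to at least $\delta B/2\ge B/N_s$. Also $N_sD+B-\mathbb E_tB'=N_s(\Phi-\mathbb E_t\Phi')$. This proves (6).

Finally, convexity and $f(0)=0$ give $f(z_k)\le p_k^\top z_k$. By Lemma 2 with $\hat x=0$,

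$$H\le J+\langle p,z\rangle+g(x)\le J+\langle p,z-u\rangle+\frac Cs+\frac s2\|u\|^2 .$$

With (6) this yields $\Phi\le N_s(\Phi-\mathbb E_t\Phi')+2s\|u\|^2$, which is (7). ∎

The next two lemmas construct the slow trajectory. They use the original coordinates, in which $x^0=0$ and $v_k^0=0$. The first reduces the construction to one inequality per node.

**Lemma 4 (realizing a self-similar trajectory).** Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and $1$-smooth, with $\varphi(cv)=c^2\varphi(v)$ for all real $c$. Let $W$ be a mixing matrix, let $\rho\in[\frac12,1)$, and let $\alpha_k\in\mathbb R^2$ satisfy $|\alpha_k|\le\Lambda$. Put $r=W\alpha+\rho\alpha$, and suppose that

$$\Gamma_k:=\varphi((W\alpha)_k)-\rho^2\varphi(\alpha_k)>3|r_k|^2\qquad\text{for every }k. \tag{11}$$

Then there is a problem with $d=3$, two columns per node and $\kappa\le3$, on which Algorithm 1 with exact solves satisfies $0<H_0\le25\Lambda^2$ and, for $t\ge1$,

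$$H_t\ge\frac{\rho^{2t}}K\sum_k\varphi(\alpha_k),\qquad F(x^t)-F^\star\ge\frac{\rho^{2t}}{12K}\sum_k\Gamma_k .$$

*Proof.* The hypotheses imply $\varphi\ge0$ and $\nabla\varphi(cv)=c\nabla\varphi(v)$. Take $f(v)=\varphi(v_1,v_2)$ for $v=(v_1,v_2,v_3)\in\mathbb R^3$, and $\tau=1$.

*The data.* Put $\pi_k=\nabla\varphi((W\alpha)_k)$, so that $|\pi_k|\le\Lambda$. By convexity,

$$\pi_k^\top r_k\ge\varphi((W\alpha)_k)-\varphi(-\rho\alpha_k)=\Gamma_k>3|r_k|^2 .$$

Hence $0<|r_k|\le\Lambda/3$. Define

$$e_k=\frac{r_k}{|r_k|},\qquad\xi_k=\frac{|r_k|}{1+\rho},\qquad\mu_k=\frac{\pi_k^\top e_k-2|r_k|}{\rho\,\xi_k}.$$

Then $\mu_k\ge1$ and $\mu_k\xi_k\le2\Lambda$. In $\mathbb R^3$ put

$$\tilde e_k=(e_k,1),\qquad\tilde\alpha_k=\big(\alpha_k,\,-\mu_k\xi_k-e_k^\top\alpha_k\big),\qquad\ell_k=|\tilde\alpha_k| .$$

Then $\tilde e_k^\top\tilde\alpha_k=-\mu_k\xi_k$ and $0<\ell_k\le4\Lambda$.

Node $k$ receives the two columns $\tilde e_k/K$ and $\tilde\alpha_k/(K\ell_k)$. Their variables are $x_{k1}$ and $x_{k2}$, with regularizers

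$$g_{k1}(x)=\frac{\mu_k}{2K}(x+\xi_k)^2,\qquad g_{k2}(x)=\frac1K\Big(\frac12(x-\ell_k)^2+4\Lambda|x-\ell_k|\Big).$$

We have $\sigma_k\le3/K^2$ and may take $\mu_g=1/K$, so $\kappa\le3$.

*The trajectory.* Put $\theta_t=(-\rho)^{t-1}$. We claim that for $t\ge1$,

$$x_{k1}^t+\xi_k=\theta_t\xi_k,\qquad x_{k2}^t=\ell_k,\qquad v_k^t\in\{\theta_t\alpha_k\}\times\mathbb R. \tag{12}$$

Each subproblem is strongly convex. Consider a step with $\Delta u_k=\Delta x_{k1}\tilde e_k+\Delta x_{k2}\tilde\alpha_k/\ell_k$ that ends at $x_{k2}^{t+1}=\ell_k$. By the optimality conditions, it is the unique minimizer provided that

$$\tilde e_k^\top(p_k^t+\Delta u_k)+\mu_k(x_{k1}^{t+1}+\xi_k)=0,\qquad|p_k^t+\Delta u_k|\le4\Lambda. \tag{13}$$

In round $0$ we have $p_k^0=0$. The step $(\Delta x_{k1},\Delta x_{k2})=(0,\ell_k)$ has $\Delta u_k=\tilde\alpha_k$ and satisfies (13). This gives (12) for $t=1$.

Now assume (12) at time $t$. Then $p_k^t=\theta_t(\pi_k,0)$. Take the step $(-\theta_t|r_k|,0)$, which gives $x_{k1}^{t+1}+\xi_k=\theta_{t+1}\xi_k$. Since $|\tilde e_k|^2=2$, the first expression in (13) equals

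$$\theta_t\big(\pi_k^\top e_k-2|r_k|-\rho\mu_k\xi_k\big)=0 .$$

The second is at most $\Lambda+\sqrt2\Lambda/3$. So this is the step that the solver takes. The first two coordinates of $v_k^{t+1}$ are $\theta_t((W\alpha)_k-r_k)=\theta_{t+1}\alpha_k$, which proves the claim.

*The objective.* By (12) and $Ax^t=\bar v^t$, we have $F(x^t)\to0$. Since $F\ge0$, it follows that $F^\star=0$. Hence

$$0<H_0=\frac1K\sum_k\Big(\frac{\mu_k\xi_k^2}2+\frac{\ell_k^2}2+4\Lambda\ell_k\Big)\le25\Lambda^2 .$$

The bound on $H_t$ follows from $f(v_k^t)=\theta_t^2\varphi(\alpha_k)$. Finally, $F(x^t)\ge g(x^t)=\frac{\theta_t^2}{2K}\sum_k\mu_k\xi_k^2$, and

$$\mu_k\xi_k^2=\frac{\pi_k^\top r_k-2|r_k|^2}{\rho(1+\rho)}\ge\frac{\Gamma_k}6 .\qquad∎$$

**Lemma 5 (the rounded square).** Let $m,h,\omega$ be as in Theorem 4, and put

$$\varphi(v)=\min_{y\in\mathbb R^2}\Big\{\frac{|y|_\infty^2}{2h}+\frac12|v-y|^2\Big\},\qquad\rho=1-\frac{112}{h^3},\qquad E=\frac{h^3+h^2}8 .$$

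There is a family $\alpha$ that satisfies the hypotheses of Lemma 4 for $W=W_{m,\omega}$ and $\Lambda=h^2$, with $\varphi(\alpha_k)=E$ and $\Gamma_k>12$ for all $k$.

*Proof.* Note that $h\ge114$, so $\rho\in[\frac12,1)$. As a Moreau envelope, $\varphi$ is convex and $1$-smooth. It satisfies $\varphi(cv)=c^2\varphi(v)$, is positive away from $0$, and is invariant under the symmetries of the square.

*The level curve.* Let $v=(\frac{h^2+h}2,\zeta)$ with $|\zeta|\le\frac{h^2}2$. The minimizer in the definition of $\varphi(v)$ is $y=(\frac{h^2}2,\zeta)$, because $v-y=(\frac h2,0)$ is a subgradient of $|\cdot|_\infty^2/(2h)$ at $y$. Thus $\varphi(v)=E$ and $\nabla\varphi(v)=(\frac h2,0)$.

The convex curve $\{\varphi=E\}$ therefore lies in the square $|v|_\infty\le\frac{h^2+h}2$, and so in the disc $|v|\le h^2$. It contains four straight *sides* of length $h^2$, joined by four *arcs*. Along an arc both coordinates are monotone and change by $h/2$, so each arc has length at most $h$.

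*The points.* Start at $a_0=(\frac{h^2+h}2,-\frac{h^2}2)$ and move counterclockwise along the curve as follows.

1. Cross the right side in $2h-1$ steps of lengths $1,2,\dots,h,\dots,2,1$. These lengths sum to $h^2$.
2. Cross the next arc in $h$ steps of equal arc length.
3. Cross the top side in the same way as the right side.
4. Cross the next arc in $m-5h+2\ge h$ steps of equal arc length.

This takes $m$ steps and ends at $a_m=-a_0$. Extend the sequence by $a_{k+m}=-a_k$. Every step on an arc has length at most $1$.

Let $c_k=(a_{k-1}+a_{k+1})/2$. We claim that

$$|c_k-a_k|\le1,\qquad E-\tfrac12\le\varphi(c_k)\le E. \tag{14}$$

If $a_k$ is interior to a side, then $c_k$ lies on that side and $|c_k-a_k|=\frac12$, so (14) holds. Otherwise both steps adjacent to $a_k$ have length at most $1$. Then $|c_k-a_k|\le1$ and $|a_{k\pm1}-c_k|\le1$. Averaging (1) with base point $c_k$ over the two points $a_{k\pm1}$ gives $0\le E-\varphi(c_k)\le\frac12$.

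*Verification of (11).* Put $\alpha_k=(-1)^ka_k$. Since $m$ is odd, $\alpha_{k+m}=\alpha_k$, so $\alpha$ is a family on the ring. With $b_k=c_k-\omega(c_k+a_k)$ we have

$$(W\alpha)_k=(-1)^{k+1}b_k,\qquad r_k=(-1)^{k+1}(b_k-\rho a_k).$$

By (14),

$$|r_k|\le1+(1-\rho)h^2+2\omega h^2\le1+\frac{114}h\le2 .$$

Homogeneity gives $\nabla\varphi(c_k)^\top c_k=2\varphi(c_k)\le2E$. Convexity then gives $\nabla\varphi(c_k)^\top a_k\le E+\varphi(c_k)\le2E$. Using convexity once more, and $E\le h^3/4$,

$$\varphi(b_k)\ge\varphi(c_k)-4\omega E\ge E-\tfrac32 .$$

Therefore

$$\Gamma_k\ge(1-\rho^2)E-\tfrac32\ge\frac{112}8-\frac32>12\ge3|r_k|^2 .\qquad∎$$

### C.3 Main theorems

We first bound the duality gap, in the normalization of Appendix C.1. Let $\hat x$ attain the supremum that defines $g^*(-A^\top\bar p)$. Since $f(z_k)+f^*(p_k)=p_k^\top z_k$,

$$G_t=\langle p,z-u\rangle+\big[\langle p,u-\hat u\rangle+g(x)-g(\hat x)\big]+\langle p^\perp,\hat u\rangle .$$

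Lemma 1 gives $\langle p^\perp,\hat u\rangle\le\frac D{s\delta}+\frac s2\|\hat u\|^2$. Apply Lemma 2 to the bracket and then use (6):

$$G_t\le N_s(\Phi-\mathbb E_t\Phi')+N_sD+\frac s2\big(3\|u\|^2+\|u-\hat u\|^2+\|\hat u\|^2\big). \tag{15}$$

**Proof of Theorem 1.** Take $s=1/(8\kappa)$, so that $N_s=8N$. By (3), $2s\|u\|^2\le\Phi/2$. Lemma 3 then gives $\Phi_0\le\frac98H_0$ and $\mathbb E_t\Phi'\le(1-\frac1{16N})\Phi$. Hence

$$\mathbb EH_T\le\mathbb E\Phi_T\le\tfrac98e^{-T/(16N)}H_0 .$$

For the gap, $0\in\partial g(0)$ and $-A^\top\bar p\in\partial g(\hat x)$ imply $|\hat x|\le|A^\top\bar p|/\mu_g$. Also $|A^\top\bar p|^2\le K\sigma_{\max}|\bar p|^2$, and (1) gives $|\bar p|^2\le\|p\|^2\le2H$. Thus $\|\hat u\|^2\le2\kappa^2H$. By (3) and (15),

$$G_t\le16N\Phi_t+\frac s2\big(5\|u\|^2+3\|\hat u\|^2\big)\le(16N+\kappa)\Phi_t\le17N\Phi_t .$$

Since $17\cdot\frac98<20$, the theorem follows. ∎

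**Proof of Theorem 2.** Put $\eta_i=2^{1-i}H_0$ and $s_i=\min\{\frac12,\eta_i/(8R^2)\}$. For the analysis only, divide the rounds into consecutive stages $i=0,1,\dots$ of lengths $\lceil2N_{s_i}\rceil$. In stage $i$ use $\Phi$ with $s=s_i$.

We claim that $\mathbb E\Phi\le\eta_i$ at the start of stage $i$. For $i=0$ this follows from Lemma 3. If it holds for $i$, then (3) and (7) show that at the end of the stage

$$\mathbb E\Phi\le e^{-2}\eta_i+2s_iR^2\le\eta_i/2 .$$

Passing to $s_{i+1}\le s_i$ does not increase $\Phi$, which proves the claim.

Let $I$ be the first index with $\eta_I\le\varepsilon/2$, and let stage $I$ consist of the rounds $T_0\le t<T$. Since $D\ge0$, we have $\mathbb EH_t\le\eta_I\le\varepsilon$ for all $t\ge T_0$.

Bounded support implies that each of $\|u\|$, $\|\hat u\|$ and $\|u-\hat u\|$ is at most $R$. Summing (15) over stage $I$ and telescoping gives

$$\frac1{T-T_0}\sum_{t=T_0}^{T-1}\mathbb EG_t\le\frac{2N_{s_I}\eta_I}{T-T_0}+\frac52s_IR^2\le2\eta_I\le\varepsilon .$$

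Convexity of $G$ transfers this bound to the averaged iterate.

Finally, $1/s_i\le2+8R^2/\eta_i$, $\sum_{i\le I}1/\eta_i\le8/\varepsilon$ and $I+1=O(\log(2H_0/\varepsilon))$. Adding the stage lengths gives the bound on $T$. ∎

**Proof of Theorem 3.** Let $\chi\in\mathbb R^K$ be an eigenvector of $W$ for $\lambda=\lambda_2$, so that $\bar\chi=0$. Take $d=\tau=1$ and one column per node.

- For (a), take $A_k=1/K$ and $g_k(x)=(x-\chi_k)^2/(2\kappa K)$. The condition number is $\kappa$.
- For (b), put $\kappa=R^2/(96\varepsilon)\ge3$ and scale $\chi$ so that $4\|\chi\|^2=R^2$. Take $A_k=\chi_k/K$ and $g_k(x)=\chi_k^2(x-1)^2/(2\kappa K)$ on $[-1,1]$, with $g_k=+\infty$ elsewhere. This problem has $L=1$ and parameter $R$. Nodes with $\chi_k=0$ have a zero column and only take part in gossip.

In both cases put $u_k=KA_kx_k-\chi_k$. Then $u^0=-\chi$ and $g(x)=\|u\|^2/(2\kappa)$ on the domain of $g$. For either choice of $f$ below, $F^\star=0$ and $H_0=\|\chi\|^2/(2\kappa)$. We show that $u^t=-\theta_t\chi$ for a decreasing sequence $\theta_t\in(0,1]$. The exact local minimizers are of the same form, so the constraint in (b) is inactive. We use $1-a\ge e^{-2a}$ for $0\le a\le\frac12$.

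*Case $1/(1-\lambda)\ge M_+/2$.* Take $f(v)=v^2/2$ and the exact solver. Its optimality condition is $z+u'-u+u'/\kappa=0$. Hence

$$u'=\frac\kappa{1+\kappa}(u-z),\qquad v'=-\frac{u'}\kappa .$$

Since $z^0=0$, induction gives $\theta_t=\frac\kappa{1+\kappa}\big(1-\frac{1-\lambda}{1+\kappa}\big)^{t-1}$ for $t\ge1$. Thus $\theta_t^2\ge\frac14e^{-4(1-\lambda)t/\kappa}$.

*Case $1/(1-\Theta)\ge M_+/2$.* Take $f\equiv0$. The exact step is $\Delta u=-u/(1+\kappa)$. Let the solver return $1-\sqrt\Theta$ times the exact step. The subproblem is quadratic, so this solver has quality $\Theta$. Then $\theta_t=\big(1-\frac{1-\sqrt\Theta}{1+\kappa}\big)^t$, and $\theta_t^2\ge e^{-4(1-\Theta)t/\kappa}$.

In either case $\theta_t^2\ge\frac14e^{-8t/(\kappa M_+)}$. Every convex combination $x$ of $x^0,\dots,x^t$ has $F(x)\ge g(x)\ge\theta_t^2H_0$, which proves (a). In (b) we have $H_0=12\varepsilon$ and $t\le\kappa M_+/8$, so $F(x)\ge3\varepsilon/e>\varepsilon$. ∎

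**Proof of Theorem 4.** The spectral gaps are computed in Appendix B. Lemmas 4 and 5 give a problem with $0<H_0\le25h^4$ on which, for $t\ge1$,

$$H_t\ge\rho^{2t}h^3/8,\qquad F(x^t)-F^\star\ge\rho^{2t}.$$

Since $\rho^{2t}\ge e^{-448t/h^3}$, the stated bounds follow. They are immediate for $t=0$.

For the regular graph of Appendix B, give every node of group $k$ the vector $\alpha_k$ from Lemma 5 with $\omega=1/(2h^3+1)$. Its Metropolis matrix acts on this family as $W_{m,\omega}$, so Lemma 4 applies with the same constants. ∎

**Proof of Corollary 1.** Put $\delta=1-\beta$. The upper bounds follow from Theorem 1 and Proposition 1(b), because $\nu\ge\delta$. For the lower bounds it suffices to treat $F(x^t)-F^\star$ on fixed networks.

Apply Theorem 3(a) to $W=\beta I+\frac{1-\beta}K\mathbf 1\mathbf 1^\top$, for which $\lambda_2=\beta$. Since $4\varepsilon\le\sqrt\varepsilon$,

$$T^\star\ge\frac1{16}\Big(\frac\kappa{1-\Theta}+\frac\kappa\delta\Big)\log\frac1\varepsilon .$$

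If $\delta^{-1/2}<685$, then $\delta^{-3/2}$ is bounded by a constant and we are done.

Otherwise let $m$ be the largest odd integer not exceeding $\delta^{-1/2}$. The gap of $W_{m,0}$ is $1-\cos(\pi/m)\ge2/m^2\ge\delta$. Also $h\asymp\delta^{-1/2}$ and $25h^4\le\delta^{-2}\le\varepsilon^{-1/2}$. An exact solver has quality $\Theta$ for every $\Theta$, so Theorem 4 gives

$$T^\star\ge\frac{h^3}{896}\log\frac1\varepsilon .$$

Averaging the two lower bounds completes the proof. ∎

## D Details regarding extensions

### D.1 Quadratic losses

**Proof of Proposition 1(a).** After normalization, $f(v)=\frac12|Uv|^2$ for some matrix $U$, which we apply node by node. By (2),

$$2J=\|Uv\|^2-\|WUv\|^2\ge\nu\|Uv_-\|^2\ge\nu\|Uz_-\|^2=\nu\langle p_-,z_-\rangle .$$

Thus (10) can be replaced by $\langle p_-,z_-\rangle\le2D/\nu$. The proof of Lemma 3 then applies with $B=sP$ and $N_s=M/s+8/\nu$, with the recursion for $Y$ omitted. The proofs of Theorems 1 and 2 are unchanged. ∎

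### D.2 Time-varying and directed graphs

**Proof of Proposition 1(b).** Include $W_t$ in the conditioning of $\mathbb E_t$. Define $a_+=0$ and $a_-=a^\perp$, a splitting that commutes with every $W_t$. Then (2) holds with $\nu=\delta$ for both $W_t$ and $W_t^\top$. Lemmas 1 and 2 use only this fact and double stochasticity. In Lemma 3, a fixed symmetric matrix was needed only for (8), which is now trivial with $P=0$. The remaining arguments apply as written. ∎

### D.3 Other choices of the parameters

**Proof of Proposition 2.** Use the data of Theorem 3(a) with $f(v)=v^2/2$. Put $\lambda=\lambda_2$ and $\eta=\gamma/(\sigma'/K+1/\kappa)>0$. The families $u^t$ and $v^t$ remain multiples of $-\chi$. Their coefficients start at $(1,0)$ and are multiplied in each round by

$$Z=\begin{pmatrix}1-\eta/\kappa&-\eta\lambda\\-\eta/\kappa&(1-\eta)\lambda\end{pmatrix}.$$

Let $c(\zeta)=\det(\zeta I-Z)$ and $a=(1-\lambda)/(1+\kappa\lambda)$. Direct substitution gives

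$$c(1)=\frac{\eta(1-\lambda)}\kappa>0,\qquad c(1-a)=-a^2\kappa\lambda<0 .$$

So $Z$ has a real eigenvalue $\zeta_1>1-a\ge1-2(1-\lambda)/\kappa$.

The off-diagonal entries of $Z$ have a positive product. A diagonal change of basis therefore makes $Z$ symmetric with nonzero off-diagonal entries. It follows that $(Z^t)_{11}=w\zeta_1^t+(1-w)\zeta_2^t$ for some $w\in(0,1)$ and a real $\zeta_2$. For even $t$,

$$F(x^t)-F^\star\ge\big((Z^t)_{11}\big)^2H_0\ge w^2\zeta_1^{2t}H_0 ,$$

which proves the claim. ∎
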